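# A condition number threshold for the self-adaptive split proximal algorithm with weakly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the self-adaptive split proximal algorithm can be run on a nonconvex problem with a fixed proximal parameter $\lambda$. The problem is to find $x$ in a closed convex set $C$ such that $Ax$ is a critical point of an $r$-weakly convex function $g$ that is bounded below, and we take $\lambda r<1$. Although the step size does not use $\|A\|$, the admissible range of $\lambda$ depends on the condition number $\kappa$ of $A$. First, under a surjectivity condition on $A|_C$, we prove that the residuals are square summable if $\lambda r(\kappa+1)^2<4-\rho$, where $\rho$ is the relaxation parameter. Secondly, when $C$ is the whole space, $A$ is surjective and $\rho\le 8/3$, we prove the same for
$$\kappa<\kappa_*:=\frac{2/\sqrt{\lambda r}+\sqrt{4-\rho}}{\sqrt\rho}.$$
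Whenever $\kappa^2>\kappa_*^2+1$, we construct finite-dimensional problems with attracting periodic orbits. In this setting the critical value of $\kappa^2$ is therefore determined to within $1$. The positive results allow viscosity terms with square summable weights, provided the iterates are bounded. Without viscosity, they give strong convergence when $g$ is a coercive semialgebraic function on a finite-dimensional space.

**MSC:** 49J53; 65K10; 90C26

**Keywords:** proximal split feasibility problems; weak convexity; self-adaptive step size; condition number; periodic orbits

## 1 Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a nonzero bounded linear operator, and $C\subset H_1$ is nonempty, closed and convex, with metric projection $P_C$. The split feasibility problem of Censor and Elfving [1] asks for a point of $C$ whose image under $A$ lies in a second convex set. Byrne's CQ algorithm [2] solves it with a step size chosen from $\|A\|$, and López *et al.* [3] replaced this step size by one computed from the current residual.

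Moudafi and Thakur [4] carried that rule over to proximal problems. These include the search for a minimizer of a convex function $f$ whose image is a critical point of a prox-regular function $g$. We take $f$ to be the indicator function of $C$, so that the problem is to find
$$x\in C\quad\text{such that}\quad 0\in\partial_p g(Ax),\tag{1.1}$$
where $\partial_p$ is the proximal subdifferential. Its solution set is denoted by $\Gamma$. For (1.1) and a contraction $S:C\to C$, the viscosity scheme of Shehu, Cai and Iyiola [5] takes the following form.

**Split proximal algorithm** Choose $x_1\in C$, $\alpha_n\in[0,1]$ and $\rho_n\in(0,4)$, and compute
$$\begin{cases}p_n=\operatorname{prox}_{\lambda_n g}(Ax_n),\qquad v_n=Ax_n-p_n,\\[2pt] y_n=x_n-\mu_nA^*v_n,\qquad \mu_n=\dfrac{\rho_n\|v_n\|^2}{2\|A^*v_n\|^2},\\[6pt] x_{n+1}=\alpha_nS(x_n)+(1-\alpha_n)P_Cy_n.\end{cases}\tag{1.2}$$
If $v_n=0$, then $x_n\in\Gamma$ and one may stop. To keep the sequence infinite, we continue with $\mu_n=\rho_n/(2\|A\|^2)$.

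The term $l(x_n)$ in the step size of [4, 5] is absent because $x_n\in C$. The choice $\alpha_n\equiv0$ gives the algorithm of [4].

For convex $g$, these papers keep $\lambda_n$ constant. For prox-regular $g$, they assume that $A$ is surjective, that $x_1$ is near a solution and that $\sum\lambda_n<\infty$; see [5, Theorems 1.2 and 4.4]. Summability absorbs the errors in the Fejér estimate, but it can also keep the iterates from reaching $\Gamma$.

**Example 1.1** Let $C=H_1=H_2=\mathbb R$, $A=I$, $g(x)=x^2/2$, $\rho_n=2$, $S\equiv1$, $x_1>0$ and $\sum\lambda_n<\infty$. Then $\Gamma=\{0\}$ and
$$x_{n+1}=\alpha_n+(1-\alpha_n)\frac{x_n}{1+\lambda_n}.$$
If $\alpha_n\equiv0$, the limit is $x_1\prod(1+\lambda_n)^{-1}>0$. If $\sum\alpha_n=\infty$, then $|x_{n+1}-1|\le(1-\alpha_n)|x_n-1|+\lambda_n$, so $x_n\to1$. Thus the two nonconvex theorems just mentioned fail as stated. This recursion also appears in Sulaver's study of vanishing parameters in monotone problems [6, Example 5.3].

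**Question** Can $\lambda_n$ be held fixed when $g$ is nonconvex? If so, can its value be chosen without information about $A$?

We answer this for weakly convex $g$, a global form of prox-regularity. Under a surjectivity condition, a fixed $\lambda$ does work, from every initial point (Theorems 3.1 and 4.1). However, no value of $\lambda r$ works for all surjective $A$ (Theorem 4.2). For example, let $C=H_1$ and $\rho_n=2$, the relaxation used in the experiments of [5], and let $\lambda r<1$. Without viscosity, the residuals tend to zero if
$$\lambda r<\frac{2}{(\kappa-1)^2},$$
and attracting cycles can occur if $\kappa>\sqrt2$ and
$$\lambda r>\frac{2}{(\sqrt{\kappa^2-1}-1)^2}.$$

We know of no earlier convergence theorem for (1.2) with nonconvex $g$ and fixed $\lambda$. Other nonconvex methods use a Lipschitz constant or a line search [7, 8], or a different rule based on curvature estimates [9]. The analysis of Polyak's step in [10] needs sharpness and a nearby initial point. The difficulty with (1.2) is that nonconvexity destroys Fejér monotonicity, while the step is too long for a descent argument. Even when $C=H_1$ and $g$ is the indicator function of $\{0\}$, one step can increase $\|Ax_n\|$ if $\rho_n(\kappa+\kappa^{-1})^2>16$.

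We therefore evaluate $g$ at a running average of the points $p_n$, with weights adapted to the steps. This device is related to the envelope potential of Davis and Drusvyatskiy [11], the averaged proximal center of Zhang and Luo [12], and the exponentially weighted inequalities of Lessard, Recht and Packard [13]. Building cycles by interpolation and cyclic symmetry follows Goujaud, Dieuleveut and Taylor [14, 15]. Cycles of a different origin, for Polyak steps with an incorrect optimal value, appear in [16].

## 2 Preliminaries

From now on, $g:H_2\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded below. It is also *$r$-weakly convex* for some $r>0$, meaning that $g+\frac r2\|\cdot\|^2$ is convex. We fix
$$\lambda_n=\lambda,\qquad \eta:=\lambda r\in(0,1).$$
The letter $M$ denotes positive constants independent of $n$, which may change from line to line.

The first lemma is standard. It follows by applying convex proximal calculus [17] to $g+\frac r2\|\cdot\|^2$.

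**Lemma 2.1** *The mapping $\operatorname{prox}_{\lambda g}$ is single-valued and Lipschitz. Each of the relations $p=\operatorname{prox}_{\lambda g}(p+v)$ and $v\in\lambda\partial_pg(p)$ is equivalent to*
$$\lambda g(q)\ge\lambda g(p)+\langle v,q-p\rangle-\frac\eta2\|q-p\|^2,\qquad \forall q\in H_2.\tag{2.1}$$
*The function $\phi(w)=\min_q\{\lambda g(q)+\frac12\|q-w\|^2\}$ is $C^1$, with $\nabla\phi=I-\operatorname{prox}_{\lambda g}$.*

**Lemma 2.2** *Suppose that (2.1) holds. Let $q\in\operatorname{dom}g$, $e=q-p$ and $a\in[0,1]$. Then*
$$\lambda g(q-ae)\le(1-a)\lambda g(q)+a\lambda g(p)+\frac\eta2a(1-a)\|e\|^2,\tag{2.2}$$
$$\lambda g(q-ae)\le\lambda g(q)-a\langle v,e\rangle+\frac\eta2a(2-a)\|e\|^2.\tag{2.3}$$

*Proof* Inequality (2.2) is weak convexity. Bounding $\lambda g(p)$ in it by (2.1) gives (2.3). □

We use the following assumptions.

- **(A1)** There is $\gamma\in(0,\|A\|]$ such that, for all $x\in C$ and $q\in\operatorname{dom}g$, some $w\in C$ satisfies $Aw=q$ and $\gamma\|w-x\|\le\|Ax-q\|$. We put $\kappa=\|A\|/\gamma$.
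- **(A2)** $0<\inf\rho_n\le\sup\rho_n\le\rho<4$.
- **(A3)** Either $\alpha_n\equiv0$, or $\sum\alpha_n^2<\infty$ and $\{x_n\}$ is bounded.

If $C=H_1$ and $A$ is surjective, then (A1) holds with $\gamma=\inf_{\|v\|=1}\|A^*v\|$ and $w=x-A^*(AA^*)^{-1}(Ax-q)$. In that case $\kappa$ is the usual condition number.

Replacing $A$, $C$, $x_n$, $S$ by $A/\gamma$, $\gamma C$, $\gamma x_n$, $\gamma S(\cdot/\gamma)$ preserves (1.2) and the residuals. In the proofs we may thus assume that $\gamma=1$ and $\|A\|=\kappa$. By (A1), we can choose $w_n\in C$ such that $\xi_n:=x_n-w_n$ satisfies
$$A\xi_n=v_n,\qquad\|\xi_n\|\le\|v_n\|.\tag{2.4}$$
Since $\|v_n\|^2=\langle\xi_n,A^*v_n\rangle$, we have $\|A^*v_n\|\ge\|v_n\|$. Hence the step is well defined, and
$$\frac{\rho_n}{2\kappa^2}\le\mu_n\le\frac{\rho_n}2,\qquad \mu_n\|A^*v_n\|^2=\frac{\rho_n}2\|v_n\|^2.\tag{2.5}$$
By (A3) and Lemma 2.1, the perturbation $b_n:=x_{n+1}-P_Cy_n$ satisfies $\|b_n\|\le M\alpha_n$.

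Our convergence theorems have two conclusions.

- **(P1)** $\sum\|v_n\|^2<\infty$ and $\|x_{n+1}-x_n\|\to0$. Every strong cluster point of $\{x_n\}$ lies in $\Gamma$, and so does every weak cluster point if $\dim H_2<\infty$.
- **(P2)** If in addition $\alpha_n\equiv0$, $\dim H_2<\infty$, and $g$ is coercive and semialgebraic, then $\sum\|x_{n+1}-x_n\|<\infty$ and $\{x_n\}$ converges strongly to a point of $\Gamma$.

**Lemma 2.3** *Assume (A1)–(A3). Let $a_n\in(0,1]$ with $\inf a_n>0$, and define*
$$q_1=p_1,\qquad e_n=q_n-p_n,\qquad q_{n+1}=q_n-a_ne_n.\tag{2.6}$$
*Suppose that there are $\delta>0$ and nonnegative numbers $D_n,W_n,W_n'$ such that*

(a) $\|e_n\|+\|v_n\|+W_n+W_n'\le MD_n$ *and* $W_{n+1}\le W_n'+M\alpha_n$;

(b) $2\lambda g(q_{n+1})+(W_n')^2\le2\lambda g(q_n)+W_n^2-\delta D_n^2$.

*Then (P1) and (P2) hold.*

*Proof* Put $V_n=\lambda g(q_n)+W_n^2/2$. By (a), (b) and Young's inequality,
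$$V_{n+1}\le V_n-\frac\delta4D_n^2+M\alpha_n^2.$$
Since $V_n\ge\lambda\inf g$, the series $\sum D_n^2$ converges. Moreover, $\|x_{n+1}-x_n\|\le M(\|v_n\|+\alpha_n)$. The assertions about cluster points follow from the continuity of $I-\operatorname{prox}_{\lambda g}$ and the weak closedness of $C$. This proves (P1).

For (P2) we adapt the usual Łojasiewicz argument (compare [7]). Now $V_n$ decreases to a limit $V_\infty$, and $\Delta_n:=V_n-V_{n+1}\ge\delta D_n^2/4$. From (2.1), (2.2) and (a),
$$-MD_n^2\le\lambda g(q_n)-\lambda g(p_n)\le a_n^{-1}\bigl(\Delta_n+W_{n+1}^2/2+MD_n^2\bigr)\le M\Delta_n.$$
As $\phi(Ax_n)=\lambda g(p_n)+\|v_n\|^2/2$, it follows that
$$|V_n-\phi(Ax_n)|\le M\Delta_n.\tag{2.7}$$
By coercivity $\{Ax_n\}$ is bounded, and $\phi=V_\infty$ on its compact set of cluster points.

The function $\phi$ is $C^1$ and semialgebraic. By [18, Theorem 3.1], near each critical point $\bar w$ it satisfies $|\phi(w)-\phi(\bar w)|^\vartheta\le M\|\nabla\phi(w)\|$ for some $\vartheta\in[1/2,1)$. A finite covering gives one such exponent with $|\phi(Ax_n)-V_\infty|^\vartheta\le M\|v_n\|$ for all large $n$. By (2.7), $(V_n-V_\infty)^\vartheta\le M\Delta_n^{1/2}$ for all large $n$.

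If $V_n=V_\infty$ for some $n$, then $\Delta_n$ is eventually zero. Otherwise, concavity gives
$$(V_n-V_\infty)^{1-\vartheta}-(V_{n+1}-V_\infty)^{1-\vartheta}\ge\frac{(1-\vartheta)\Delta_n}{(V_n-V_\infty)^\vartheta}\ge\frac{\Delta_n^{1/2}}M$$
for large $n$. In both cases $\sum\Delta_n^{1/2}<\infty$, and so $\sum\|x_{n+1}-x_n\|<\infty$. □

## 3 Convergence for the constrained nonconvex feasibility problem

**Theorem 3.1** *Let $g$ and $\lambda$ be as in Section 2, and assume (A1)–(A3). If*
$$\lambda r(\kappa+1)^2<4-\rho,\tag{3.1}$$
*then the sequence generated by (1.2) from any $x_1\in C$ satisfies (P1) and (P2).*

*Proof* Put $\beta=\eta\kappa(\kappa+1)$ and $a_n=\beta\mu_n/(1+\beta\mu_n)$. By (2.5), $\inf a_n>0$. With $w_n$ as in (2.4), define
$$z_1=w_1,\qquad u_n=z_n-w_n,\qquad z_{n+1}=z_n-a_nu_n.$$
Then $z_n\in C$, and $q_n=Az_n$ and $e_n=Au_n$ satisfy (2.6). Set
$$W_n=\sqrt\beta\,\|z_n-x_n\|,\qquad W_n'=\sqrt\beta\,\|z_{n+1}-y_n\|,\qquad D_n^2=\|u_n\|^2+\|v_n\|^2.$$
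We drop the index $n$ from $a,\mu,u,v,\xi$. Then
$$z_n-x_n=u-\xi,\qquad z_{n+1}-y_n=(1-a)u-\xi+\mu A^*v.$$
Since $z_{n+1}\in C$, we also have $\|z_{n+1}-x_{n+1}\|\le\|z_{n+1}-y_n\|+\|b_n\|$. Thus condition (a) of Lemma 2.3 holds.

Expanding the squares and using (2.4), (2.5) and $\beta\mu(1-a)=a$, we get
$$(W_n')^2-W_n^2=-\beta a(2-a)\|u\|^2+2a\beta\langle u,\xi\rangle+2a\langle Au,v\rangle-\frac{\beta\mu}2(4-\rho_n)\|v\|^2.$$
When twice (2.3) is added, the terms in $\langle Au,v\rangle$ cancel. Write
$$\mathcal E=2\lambda\bigl(g(q_{n+1})-g(q_n)\bigr)+(W_n')^2-W_n^2,\qquad L=\beta I-\eta A^*A\succeq\eta\kappa I.$$
We obtain
$$\mathcal E\le-a(2-a)\langle Lu,u\rangle+2a\beta\langle u,\xi\rangle-\frac{\beta\mu}2(4-\rho)\|v\|^2.\tag{3.2}$$

The identity $\beta L^{-1}=I+\eta A^*AL^{-1}$ gives $\beta L^{-1}\preceq I+\kappa^{-1}A^*A$. Hence, by (2.4),
$$\beta^2\langle L^{-1}\xi,\xi\rangle\le\beta(1+\kappa^{-1})\|v\|^2=\eta(\kappa+1)^2\|v\|^2.$$
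By (3.1), we can choose $\vartheta\in(0,1)$ with $\eta(\kappa+1)^2<\vartheta(4-\rho)$. Young's inequality and $a/(2-a)\le\beta\mu/2$ yield
$$2a\beta\langle u,\xi\rangle\le\vartheta a(2-a)\langle Lu,u\rangle+\frac{\beta\mu}{2\vartheta}\,\eta(\kappa+1)^2\|v\|^2.$$
Substituting in (3.2),
$$\mathcal E\le-(1-\vartheta)\eta\kappa\,a(2-a)\|u\|^2-\frac{\beta\mu}2\Bigl(4-\rho-\frac{\eta(\kappa+1)^2}{\vartheta}\Bigr)\|v\|^2.$$
Both coefficients are negative and bounded away from zero. This is condition (b), and Lemma 2.3 applies. □

**Corollary 3.2** *Suppose that $C$ is bounded and that $A(C)$ contains the closed ball of radius $\epsilon>0$ about each point of $\operatorname{dom}g$. Assume (A2), $\sum\alpha_n^2<\infty$, and (3.1) with $\kappa=\|A\|\operatorname{diam}(C)/\epsilon$. Then (P1) and (P2) hold.*

*Proof* Condition (A3) is automatic. Let $x\in C$, $q\in\operatorname{dom}g$ and $s=\|q-Ax\|>0$. Choose $w'\in C$ with $Aw'=q+\epsilon(q-Ax)/s$. The point $w=x+\frac s{s+\epsilon}(w'-x)$ verifies (A1) with $\gamma=\epsilon/\operatorname{diam}(C)$. □

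**Remark 3.3** Surjectivity of $A$ alone cannot replace (A1). Take $H_1=H_2=\mathbb R$, $A=I$, $C=[1,\infty)$, $g=-\cos$ and $\alpha_n\equiv0$. Then $\Gamma=\{\pi,2\pi,\dots\}$. For every $\lambda\in(0,1)$, the residual at $x=1$ is positive, so the iteration started there never moves.

## 4 The threshold for the unconstrained nonconvex feasibility problem

In this section $C=H_1$, $A$ is surjective with condition number $\kappa$, and $\rho_n=\rho$. Put
$$\sigma=\frac\rho2,\qquad B=AA^*,\qquad\kappa_*(\rho,\eta)=\frac{2/\sqrt\eta+\sqrt{4-\rho}}{\sqrt\rho}=\frac{\sqrt{2/\eta}+\sqrt{2-\sigma}}{\sqrt\sigma}.$$

**Theorem 4.1** *Let $g$ and $\lambda$ be as in Section 2, let $0<\rho\le8/3$, and assume (A3). If $\kappa<\kappa_*(\rho,\lambda r)$, then the sequence generated by (1.2) from any $x_1\in H_1$ satisfies (P1) and (P2).*

*Proof* After normalization, $I\preceq B\preceq\kappa^2I$. Choose $\nu\in(\eta,1)$ such that $K:=\kappa_*(\rho,\nu)^2>\kappa^2$. We divide the proof into three steps.

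*Step 1. Constants.* Put $Y=\sqrt{2-\sigma}$, $Z=\sqrt{2/\nu}$ and $X=Y+Z=\sqrt{\sigma K}$, and define
$$t=\frac{1-\nu}{\nu K},\qquad\mu_*=\frac{\sigma(K+1)}{2K}-t,\qquad c=\frac{2(1-\nu)(K-1)}{(2-\sigma)K-\sigma}.$$
Since $\sigma\le4/3$, we have $6Y^2\ge4$ and $Y^2\ge2(\sigma-1)$. Consequently,
$$\begin{aligned}\sigma\bigl((2-\sigma)K-\sigma\bigr)&=Y^2(Z^2-2)+2Y^3Z+6Y^2-4\\&>Y^2(Z^2-2)\ge\max\Bigl\{0,\frac{4(\sigma-1)(1-\nu)}\nu\Bigr\}.\end{aligned}$$
Hence $c$ is well defined and positive, and
$$c\sigma=2(1-\nu)+\frac{4(1-\nu)(\sigma-1)K}{(2-\sigma)K-\sigma}\le2(1-\nu)+\nu\sigma K=\nu K(2t+\sigma).\tag{4.1}$$
Direct substitution, with $1/\nu=(X-Y)^2/2$, gives
$$\nu(1+tK)=1,\qquad c(1-t-\mu_*)=1-\nu(1+t),\qquad K\mu_*=\sigma+XY>0.\tag{4.2}$$
We also need the identity
$$(K\mu-\sigma)\bigl[2-\nu(2t+\mu)\bigr]-\nu K(K\mu-2)(\sigma-\mu)=\nu K(K-1)(\mu-\mu_*)^2,\qquad\mu\in\mathbb R.\tag{4.3}$$
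To check it, put $\tau=K\mu$. The left side equals
$$\frac{\nu(K-1)}K\Bigl[\tau^2-2K\mu_*\tau+2\sigma\bigl(K+1-\nu^{-1}\bigr)\Bigr],$$
and $2\sigma(K+1-\nu^{-1})=(\sigma+XY)^2=(K\mu_*)^2$.

*Step 2. The auxiliary sequences.* We split the residual according to the two ends of the interval $[1,K]$. Let
$$R_1=\Bigl(\frac{KI-B}{K-1}\Bigr)^{1/2},\qquad R_2=\Bigl(\frac{B-I}{K-1}\Bigr)^{1/2},\qquad k_1=1,\quad k_2=K.$$
Then $R_1^2+R_2^2=I$ and $k_1R_1^2+k_2R_2^2=B$. Put $a_n=\mu_n/(t+\mu_n)$, which is bounded away from zero, and let $q_n,e_n$ be given by (2.6). For $i=1,2$, set $v_n^i=R_iv_n$ and $m_1^i=-v_1^i$, and define
$$e_n^i=m_n^i+v_n^i,\qquad\tilde m_n^i=m_n^i-a_ne_n^i+\mu_nk_iv_n^i,\qquad m_{n+1}^i=\tilde m_n^i-R_iAb_n.$$
Since $Ax_{n+1}=Ax_n-\mu_nBv_n+Ab_n$, induction gives
$$q_n=Ax_n+R_1m_n^1+R_2m_n^2,\qquad e_n=R_1e_n^1+R_2e_n^2.$$
In particular,
$$\langle v_n,e_n\rangle=\sum_i\langle v_n^i,e_n^i\rangle,\qquad\|e_n\|^2\le\sum_i\|e_n^i\|^2.\tag{4.4}$$
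With $c_1=\nu+c$ and $c_2=\nu$, take
$$W_n^2=\sum_ic_i\|m_n^i\|^2,\qquad(W_n')^2=\sum_ic_i\|\tilde m_n^i\|^2,\qquad D_n^2=\|v_n\|^2+\sum_i\|e_n^i\|^2.$$
Condition (a) of Lemma 2.3 holds for these choices.

*Step 3. The decrease.* Drop the index $n$ and define $\mathcal E$ as in the proof of Theorem 3.1. We have $m^i=e^i-v^i$, $\tilde m^i=(1-a)e^i+(\mu k_i-1)v^i$ and $(1-a)\mu=at$. Thus (2.3) and (4.4) give
$$-\mathcal E\ge Q_1+Q_2+(\nu-\eta)a(2-a)\sum_i\|e^i\|^2,\tag{4.5}$$
where
$$Q_i=(c_i-\nu)a(2-a)\|e^i\|^2-2a\bigl[c_i(1+tk_i)-1\bigr]\langle e^i,v^i\rangle+c_i\mu k_i(2-\mu k_i)\|v^i\|^2.$$
By (4.2),
$$Q_2=-\mu\nu K(K\mu-2)\|v^2\|^2,\qquad c_1(1+t)-1=c(2t+\mu_*).$$
Put $\omega=(2t+\mu_*)/(2-a)$, so that $\omega\ge t$. Completing the square, with $a/(2-a)=\mu/(2t+\mu)$ and (4.2), gives
$$Q_1=ca(2-a)\|e^1-\omega v^1\|^2+\mu\Bigl[2-\nu(2t+\mu)-\frac{c(\mu-\mu_*)^2}{2t+\mu}\Bigr]\|v^1\|^2.$$

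The step size rule reads $\mu(\|v^1\|^2+K\|v^2\|^2)=\sigma\|v\|^2$, and $\|v^1\|^2+\|v^2\|^2=\|v\|^2$. Therefore
$$\mu\|v^1\|^2=\frac{K\mu-\sigma}{K-1}\|v\|^2,\qquad\mu\|v^2\|^2=\frac{\sigma-\mu}{K-1}\|v\|^2.$$
Inserting these and using (4.3), we find
$$Q_1+Q_2=ca(2-a)\|e^1-\omega v^1\|^2+(\mu-\mu_*)^2\Bigl[\nu K-\frac{c(K\mu-\sigma)}{(K-1)(2t+\mu)}\Bigr]\|v\|^2.$$
The last bracket decreases in $\mu>0$, and it is nonnegative at $\mu=\sigma$ by (4.1). Since $\mu\le\sigma$, inequality (4.5) yields
$$-\mathcal E\ge a(2-a)\Bigl[c\|e^1-\omega v^1\|^2+(\nu-\eta)\sum_i\|e^i\|^2\Bigr].$$
Finally, $t\|v^1\|\le\|e^1-\omega v^1\|+\|e^1\|$ and $\|v^1\|^2\ge\frac{K-\kappa^2}{K-1}\|v\|^2$. Hence $-\mathcal E\ge\delta D_n^2$ for some $\delta>0$ independent of $n$, and Lemma 2.3 applies. □

The next theorem shows that $\kappa_*^2$ cannot be increased by more than $1$.

**Theorem 4.2** *Let $0<\rho<4$, let $\lambda,r>0$ with $\lambda r<1$, and let $\kappa^2>\kappa_*(\rho,\lambda r)^2+1$. There exist a finite-dimensional space $H_1=H_2$, an invertible $A$ with condition number $\kappa$, and a finite, coercive, semialgebraic, $r$-weakly convex function $g$ with $\min g=0$ such that the following hold.*

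(i) *For $\alpha_n\equiv0$, algorithm (1.2) has a locally attracting periodic orbit on which $\|v_n\|$ is a positive constant.*

(ii) *There is a nonempty open set $U$ such that, for every contraction $S$ and some $\bar\alpha>0$ depending on $S$, the conditions $x_1\in U$ and $\sup\alpha_n\le\bar\alpha$ imply that $\{x_n\}$ is bounded and $\inf\|v_n\|>0$.*

*Proof* Now put
$$K=\kappa^2,\qquad X=\sqrt{\sigma(K-1)},\qquad Y=\sqrt{2-\sigma},\qquad\tau=\sigma+XY,\qquad\mu=\tau/K.$$
The hypothesis says that $X-Y>\sqrt{2/\eta}$. Hence $\tau-2=Y(X-Y)$ and $\sigma K-\tau=X(X-Y)$ are positive, and
$$\frac{\tau-\sigma}{(\tau-2)(\sigma K-\tau)}=\frac1{(X-Y)^2}<\frac\eta2.\tag{4.6}$$
Identify $\mathbb R^2$ with $\mathbb C$ and take $H_1=H_2=\mathbb C\times\mathbb R^N$, where $N$ will be large. Let $A(x',x'')=(x',\kappa x'')$. Indices are read modulo $N$.

*Step 1. The orbit.* The first component will rotate slowly, while the second will have nearly orthogonal increments. Let $\varepsilon_0,\dots,\varepsilon_{N-1}$ be the standard basis of $\mathbb R^N$. Put $d_j=\varepsilon_j-N^{-1}\sum_k\varepsilon_k$ and $s=1/(\tau-1)\in(0,1)$, and define
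$$\bar v_j''=s\sum_{k=0}^\infty(-s)^kd_{j+k},\qquad\bar p_0''=0,\qquad\bar p_{j+1}''=\bar p_j''-d_j.$$
These sequences are $N$-periodic, and $(\tau-1)\bar v_j''+\bar v_{j+1}''=d_j$. With $\zeta=e^{2\pi i/N}$, define
$$\bar v_j'=\beta_N\zeta^j,\qquad\bar p_j'=\Bigl(\frac\mu{1-\zeta}-1\Bigr)\bar v_j',\qquad\beta_N=\Bigl(\frac{\tau-\sigma}{\sigma-\mu}\Bigr)^{1/2}\|\bar v_0''\|.$$
Let $\bar v_j=(\bar v_j',\bar v_j'')$, $\bar p_j=(\bar p_j',\bar p_j'')$ and $\bar w_j=\bar p_j+\bar v_j$. The norm $\|\bar v_j''\|$ does not depend on $j$, and the definitions give
$$\bar w_{j+1}=\bar w_j-\mu B\bar v_j,\qquad\mu=\frac{\sigma\|\bar v_j\|^2}{\langle B\bar v_j,\bar v_j\rangle}.\tag{4.7}$$
As $N\to\infty$, we have $\|\bar v_0''\|^2\to s^2/(1-s^2)=1/(\tau(\tau-2))$. So $\beta_N$ tends to some $\beta_\infty>0$, and $\mu\beta_\infty^2<\eta/2$ by (4.6).

*Step 2. Compatibility with weak convexity.* We claim that, for large $N$,
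$$\frac\eta2\|\bar p_i-\bar p_j\|^2-\langle\bar v_j,\bar p_i-\bar p_j\rangle>0\qquad(i\ne j).\tag{4.8}$$
By cyclic symmetry it suffices to take $j=0$ and $i=m$ with $0<|m|\le N/2$. Call the left side $\Theta_m$. We have
$$\bar p_m'-\bar p_0'=(\mu-1+\zeta)\beta_N\frac{\zeta^m-1}{1-\zeta}.\tag{4.9}$$
Since $|\zeta^m-1|/|1-\zeta|\ge2|m|/\pi$, this has modulus at least $\mu\beta_\infty|m|/2$ for large $N$. As $\|\bar v_0\|$ is bounded in $N$, there is $m_0$ independent of $N$ such that $\Theta_m>0$ for $m_0<|m|\le N/2$ and all large $N$.

Now fix $m\ne0$ and let $N\to\infty$. The expression (4.9) tends to $-m\mu\beta_\infty$, and $\|\bar p_m''-\bar p_0''\|^2\to|m|$. Moreover,
$$-\langle\bar v_0'',\bar p_m''-\bar p_0''\rangle\to\begin{cases}s\sum_{k=0}^{m-1}(-s)^k>0,&m>0,\\0,&m<0.\end{cases}$$
Therefore
$$\lim_{N\to\infty}\Theta_m\ge\frac\eta2|m|+m\mu\beta_\infty^2\ge|m|\Bigl(\frac\eta2-\mu\beta_\infty^2\Bigr)>0.$$
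Only finitely many $m$ have $|m|\le m_0$, so (4.8) follows.

*Step 3. An estimate for stability.* For $v\ne0$, let $F(v)=\sigma\|v\|^2Bv/\langle Bv,v\rangle$. Given $u=(u',u'')$, write $\ell_j'=\langle\bar v_j',u'\rangle$ and $\ell_j''=\langle\bar v_j'',u''\rangle$. Differentiation gives
$$\langle F'(\bar v_j)u,u\rangle=\mu\langle Bu,u\rangle+\frac{2\bigl((\sigma-\mu)\ell_j'+(\sigma-\tau)\ell_j''\bigr)(\ell_j'+K\ell_j'')}{\langle B\bar v_j,\bar v_j\rangle}.$$
Since $\sigma>\mu$, this is at least $\mu\|u\|^2-M\|u\||\ell_j''|$, with $M$ independent of $N$. Also,
$$\sum_j|\ell_j''|\le\frac s{1-s}\sum_j|\langle d_j,u''\rangle|\le\frac s{1-s}\sqrt N\,\|u\|.$$
We can thus fix $N$ so large that (4.8) holds and $J:=\sum_jF'(\bar v_j)$ satisfies
$$\langle Ju,u\rangle\ge\frac{N\mu}2\|u\|^2\qquad\text{for all }u.\tag{4.10}$$

*Step 4. The function.* For $\epsilon>0$, let $\chi(u)=\|u\|^2/2$ if $\|u\|\le\epsilon$, and $\chi(u)=\epsilon\|u\|-\epsilon^2/2$ otherwise. This function is convex, and $0\le\chi(u)\le\epsilon\|u\|$. For $\delta\in(0,1)$, put
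$$\psi_j(q)=1+\langle\bar v_j,q-\bar p_j\rangle-\frac\eta2\|q-\bar p_j\|^2+(\eta+\delta)\chi(q-\bar p_j).$$
By (4.8), we can fix $\epsilon$ so that $\psi_j(\bar p_i)<1$ for all $i\ne j$ and all such $\delta$. Choose $R$ so that every $\psi_j$ is negative for $\|q\|\ge R$, and define
$$\lambda g(q)=\max\bigl\{0,\ \|q\|-R,\ \psi_0(q),\dots,\psi_{N-1}(q)\bigr\}.\tag{4.11}$$
Each entry becomes convex on adding $\frac\eta2\|q\|^2$. So $g$ is $r$-weakly convex. It is also coercive and semialgebraic, with minimum $0$.

Near $\bar p_j$ we have $\lambda g(q)=1+\langle\bar v_j,q-\bar p_j\rangle+\frac\delta2\|q-\bar p_j\|^2$. By Lemma 2.1, for $w$ near $\bar w_j$,
$$(I-\operatorname{prox}_{\lambda g})w=\bar v_j+\delta'(w-\bar w_j),\qquad\delta'=\frac\delta{1+\delta}.$$
In the variable $w=Ax$, the iteration without viscosity is $T(w)=w-F\bigl((I-\operatorname{prox}_{\lambda g})w\bigr)$. By (4.7), $T(\bar w_j)=\bar w_{j+1}$. The map $T$ is smooth near these points, and
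$$(T^N)'(\bar w_0)=I-\delta'J+O(\delta'^2).$$
By (4.10), this matrix has norm less than $1$ for small $\delta$. Then $T^N$ is a strict contraction on a small closed ball $\mathcal B$ centered at its fixed point $\bar w_0$. This proves (i).

Shrink $\mathcal B$ so that the residual does not vanish on $\bigcup_{j<N}T^j(\mathcal B)$. On $\mathcal B$, any $N$ consecutive viscosity steps differ from $T^N$ by $O(\sup\alpha_n)$. For small $\sup\alpha_n$ they therefore map $\mathcal B$ into itself, and the intermediate residuals stay away from zero. This proves (ii), with $U=A^{-1}(\operatorname{int}\mathcal B)$. □

**Remark 4.3** Without semialgebraicity, even an arbitrarily close initial point does not prevent cycling. Let $g_0$ be given by (4.11) with the entry $\|q\|-R$ omitted, so that $g_0$ vanishes outside the ball of radius $R$. Fix $q_0$ with $\|q_0\|=3R$ and put
$$g_1(q)=\sup_{k\ge1}16^{-k}g_0(4^kq-q_0).$$
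This function is $r$-weakly convex and is minimized at $0$. The terms have disjoint supports, and each carries a rescaled copy of the cycle. For $\alpha_n\equiv0$, every neighborhood of the solution $0$ thus contains an attracting cycle.

A planar example gives a second obstruction, which is stronger when $\rho$ is near $4$ or $\lambda r$ is near $1$.

**Example 4.4** Let $A=\operatorname{diag}(1,\kappa)$, $\bar v=(\kappa,1)$, $\mu=\rho(\kappa^2+1)/(4\kappa^2)$ and $\bar p=\frac\mu2B\bar v-\bar v$. Put
$$\psi(q)=1+\langle\bar v,q-\bar p\rangle-\frac\eta2\|q-\bar p\|^2,\qquad\lambda g(q)=\max\{0,\|q\|-R,\psi(q),\psi(-q)\},$$
with $R$ large. The inequality $\psi(-\bar p)\le1$ means $\eta\|\bar p\|^2\ge-\langle\bar v,\bar p\rangle$, that is,
$$\eta\ge\frac{16(4-\rho)}{4(4-\rho)^2+\rho^2(\kappa-\kappa^{-1})^2}.\tag{4.12}$$
Under (4.12), both pairs $\pm(\bar p,\bar v)$ satisfy (2.1). The step size at both is $\mu$. For $\alpha_n\equiv0$, the iteration therefore exchanges the two points with $Ax=\pm\frac\mu2B\bar v$. The right side of (4.12) is less than $1$ exactly when $\kappa>\kappa_*(\rho,1)$.

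Let $\Lambda(\rho,\kappa)$ be the supremum of the values $\lambda r\in(0,1)$ for which $v_n\to0$ for every problem of this section with condition number $\kappa$, every initial point and $\alpha_n\equiv0$.

**Corollary 4.5**

(i) *If $0<\rho\le8/3$ and $\kappa^2\ge\kappa_*(\rho,1)^2+1$, then*
$$\frac4{\bigl(\sqrt\rho\,\kappa-\sqrt{4-\rho}\bigr)^2}\le\Lambda(\rho,\kappa)\le\frac4{\bigl(\sqrt{\rho(\kappa^2-1)}-\sqrt{4-\rho}\bigr)^2}.$$
*The ratio of the two bounds is $1+O(\kappa^{-2})$, and $\kappa^2\Lambda(\rho,\kappa)\to4/\rho$ as $\kappa\to\infty$.*

(ii) *If $0<\rho\le8/3$, then $\Lambda(\rho,\kappa)=1$ if and only if $\kappa\le(2+\sqrt{4-\rho})/\sqrt\rho$.*

(iii) *If $8/3<\rho<4$, then all limit points of $\kappa^2\Lambda(\rho,\kappa)$ as $\kappa\to\infty$ lie between $4-\rho$ and $\min\{4/\rho,\,16(4-\rho)/\rho^2\}$. These bounds differ by a factor of at most $25/16$.*

*Proof* Part (i) restates Theorems 4.1 and 4.2. Part (ii) follows from Theorem 4.1 and Example 4.4. Part (iii) follows from Theorems 3.1 and 4.2 and Example 4.4; the factor is largest at $\rho=16/5$. □

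**Remark 4.6** By (iii), Theorem 4.1 cannot be extended to $\rho>16/5$. We have not determined the exact threshold inside the interval in (i), nor the exact asymptotic constant for $\rho>8/3$. With viscosity we prove (P1) only, and make no claim that a particular point of the possibly nonconvex set $\Gamma$ is selected.

## 5 Numerical results

The values below come from exact formulas, with $\rho_n=2$ and $\alpha_n\equiv0$.

**Example 5.1** Let $C=H_1=H_2=\mathbb R^2$ and $A=\operatorname{diag}(1,3)$. Let $g$ be the function of Example 4.4 built with $\lambda=1$ and $r=18/25$, so that equality holds in (4.12). Here $\bar v=(3,1)$ and $\bar p=(-13/6,3/2)$.

*Case I:* $\lambda=1$ and $x_1=(5/6,5/6)$. Then $v_1=(3,1)$, $A^*v_1=(3,3)$ and $\mu_1=5/9$, so $x_2=-x_1$. The iterates alternate forever, with $\|v_n\|=\sqrt{10}$.

*Case II:* the same $g$ and $A$, with $0<\lambda<25/36$. Then $\lambda r<1/2=2/(\kappa-1)^2$. By Theorem 4.1, the iterates converge to a point of $\Gamma$ from every initial point.

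Table 1 compares the four bounds on $\lambda r$. Conclusions (P1) and (P2) hold below the first two, under the hypotheses of the respective theorems. Cycles exist above the last two.

**Table 1** Bounds on $\lambda r$ for $\rho=2$

| $\kappa$ | Theorem 3.1 | Theorem 4.1 | Theorem 4.2 | Example 4.4 |
|---|---|---|---|---|
| 3 | 0.12500 | 0.50000 | 0.59824 | 0.72000 |
| 5 | 0.055556 | 0.12500 | 0.13156 | 0.29586 |
| 10 | 0.016529 | 0.024691 | 0.024969 | 0.078424 |
| 100 | 0.00019606 | 0.00020406 | 0.00020408 | 0.00079984 |
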